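# The Cost of a Frozen Foil: Tight Recovery Exponents for Binary Linear Students with Checkpoint Foils

Claude

*Autonomous unpublished manuscript*

## Abstract

Fork Preference Distillation (FPD) adds a pairwise loss to on-policy distillation (OPD) at prefixes where a frozen foil disagrees with the teacher. At a single binary prefix, this recovers a token of probability $\epsilon$ in $O(\log(1/\epsilon))$ steps. We determine how much of the gain survives when prefixes share parameters. Our setting has binary tokens, a linear student starting within distance $R$ of a realizable teacher, and OPD step sizes at most one. The goal is to give probability $1/2$ to a response of teacher probability at least $3/4$.

If $k\le R^2-1$ student checkpoints may serve as foils, the optimal worst-case expected number of steps, over response lengths up to $R^7$, is
$$\exp\!\big(R/\sqrt{k+1}+O(\log R)\big).$$
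The lower bound allows any batch size, adaptively chosen checkpoints, and arbitrary updates along the features of forks. Polynomial recovery therefore takes $\Theta(R^2/\log^2R)$ checkpoint foils. We also give two-parameter, exact-gradient examples on which vanilla OPD recovers in $\widetilde O(\epsilon^{-2})$ steps, while FPD with the initial student as foil needs $\exp(\Omega(\epsilon^{-1/2}))$ steps at every fixed fork weight. Refreshing the foil periodically restores polynomial recovery.

## 1 Introduction

On-policy distillation trains a student on its own responses using a teacher's token-level scores (Agarwal et al., 2024). Under reverse KL, a token that the student rarely samples is learned slowly. Song et al. (2026) address this with Fork Preference Distillation. A frozen *foil* marks the prefixes where its top token differs from the teacher's, and a Bradley–Terry loss fits the teacher's odds at these *forks*. One of their foil choices is the initial student. In a model with one prefix and two tokens, they prove that FPD reduces recovery time from roughly $1/\epsilon$ to $O(\log(1/\epsilon))$.

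That analysis assumes that the rare token sits at a fork. With shared parameters, training can create a rare token at a prefix that the foil ranks correctly, where the fork loss does not apply. Song et al. note that prefixes can interfere, but give no recovery rate for this case. A natural remedy is to freeze a later checkpoint as a new foil. We ask how much each such foil can help.

We answer this for binary tokens, linear students, a realizable teacher with a dominant response, and bounded OPD step sizes. The difficulty parameter is the initial distance $R$ to the teacher. In the one-prefix model, $R=\log(1/\epsilon)+O(1)$, so OPD takes $e^{R+o(R)}$ steps and FPD takes $O(R)$. We prove three kinds of results:

- **The optimal exponent.** With $k$ checkpoint foils and responses of length at most $R^7$, the best worst-case recovery time is $e^{R/\sqrt{k+1}}$, up to factors polynomial in $R$. This holds uniformly for $0\le k\le R^2-1$. No choice of fork loss, fork weight or refresh times improves the exponent.

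- **Short examples.** Responses of $k+1$ tokens suffice to force $\Omega_k(1/(\epsilon\log(1/\epsilon)))$ steps against $k$ checkpoint foils. This is the vanilla rate that FPD was designed to beat. With two-token responses and exact gradients, FPD with the initial student as foil can be exponentially slower than vanilla OPD.

- **A polynomial guarantee.** If the foil is replaced by the current student every $S$ steps, FPD with a fixed fork weight and a small constant step size recovers in $O(R^2(H+S^2))$ expected steps. Here $H$ is the response length.

## 2 Related Work

**Recovery times for on-policy training.** Softmax saturation is a known cause of slow policy optimization (Mei et al., 2020; Li et al., 2021). Strauss et al. (2026) show that forward KL raises unlikely tokens faster than reverse KL. They also construct a tabular tree on which sequence-level OPD is exponentially slow and token-level OPD is fast. Mousavi-Hosseini and Erdogdu (2026) study the base-model barrier for linear autoregressive models trained from rewards. Our lower bounds concern token-level OPD with dense teacher feedback, even when it is given unlimited help at forks.

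**Choosing where to supervise.** Li et al. (2026) define forks through student–teacher disagreement. Zhang et al. (2026) measure interference between positions and use the current student to decide where to apply forward KL. Selecting positions with the current student is therefore an existing idea. Huang et al. (2026) analyze regularized policy gradient for linear softmax policies and study resets of the reference policy. A foil plays a different role, since it selects positions and leaves the target unchanged. To our knowledge, no earlier work bounds recovery time by the number of foils.

**Projections and forgetting.** Many projections onto nearby lines can rotate a vector with almost no loss of length. Evron et al. (2022; 2023) use this classical effect to produce worst-case forgetting from adversarial task sequences, and we borrow it. In our setting no adversary orders the data, so the student's own rollouts must produce the sequence of projections. The example in Section 5.1 adapts the chain used in first-order lower bounds (Nesterov, 2004). Our upper bounds use a perceptron-style potential (Novikoff, 1962) on learner-visited states, as in interactive imitation (Ross et al., 2011).

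## 3 Preliminaries

**Setup.** There is one prompt, and responses lie in $\{a,b\}^H$. At each prefix $s$, we name the teacher's top token $a$. The student's logit margin for $a$ is
$$M_\theta(s)=M^+(s)+\langle h_s,\theta\rangle,\qquad \|h_s\|\le1,$$
where $M^+(s)$ is the teacher's margin. This is a linear model with fixed offsets, with the origin placed at the teacher. Write $u_s=\sigma(M_\theta(s))$ and $q_s=\sigma(M^+(s))$, where $\sigma$ is the logistic function.

In every instance, the teacher gives $y^+=a^H$ probability at least $3/4$. An instance has *radius* $R$ if $\|\theta_0\|\le R$. The *recovery time* is
$$T=\min\{t:\ p_{\theta_t}(y^+)\ge 1/2\}.$$
For $H=1$ and $h=1$, this is the binary model of Song et al., up to a factor of two in the step size.

**On-policy distillation.** A rollout $y$ with prefixes $s_1,\dots,s_H$ gives the sampled-token direction
$$g(\theta,y)=\frac1H\sum_{i=1}^H\log\frac{p^+(y_i\mid s_i)}{p_\theta(y_i\mid s_i)}\,\nabla_\theta\log p_\theta(y_i\mid s_i).$$
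Let $g_t$ be its average over $B$ independent rollouts of $p_{\theta_t}$. We allow $B=\infty$, meaning the exact expectation. In that case $-g_t$ is the gradient of the token-mean reverse KL with prefixes held fixed. Vanilla OPD sets $\theta_{t+1}=\theta_t+\eta g_t$.

**Fork preferences.** A prefix is a fork if the foil's margin there is negative. The soft-label Bradley–Terry loss at $s$ has descent direction $(q_s-u_s)h_s$. FPD adds to the OPD step $\eta\lambda$ times the mean of this direction over the fork positions in the batch. It adds nothing if there are no forks. For $B=\infty$, this mean is a ratio of expectations.

## 4 Recovery with Checkpoint Foils

### 4.1 Methods with $k$ Foils

We use a class of methods much larger than FPD. At step $t$, a **$k$-foil method** acts as follows.

1. It may freeze a convex combination of $\theta_0,\dots,\theta_t$ as a foil, at most $k$ times in the whole run. All forks of that foil, visited or not, become permanently *marked*.
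2. It draws a batch from $p_{\theta_t}$.
3. It sets $\theta_{t+1}=\theta_t+\eta_tg_t+f_t$. Here $\eta_t\in[0,1]$, and the *correction* $f_t$ is any vector in the span of the features of marked prefixes.

Each choice may depend on the whole instance and on everything drawn so far. The class includes soft and hard fork labels, any schedule of fork weights, replay of forks, and exact minimization of a fork loss within that span. Old foils may be kept or ignored.

### 4.2 The Optimal Exponent

**Proposition 4.1 (Recovery with $k$ foils, informal).** *Let $R\ge2$ and $0\le k\le R^2-1$, and fix any batch size. Over instances of radius $R$ with $H\le R^7$, the best worst-case expected recovery time $T^\star$ of a $k$-foil method satisfies*
$$\log T^\star=\frac{R}{\sqrt{k+1}}+O(\log R),$$
*with an absolute implied constant.*

The formal upper and lower bounds are Propositions B.3 and B.5.

**Interpretation.** One well-timed foil lowers the exponent from $R$ to $R/\sqrt2$, and halving it takes three foils. Polynomial time requires $\Omega(R^2/\log^2R)$ foils, and $O(R^2/\log^2R)$ suffice. For large $R$, the initial student in the hard instance for $k=0$ ranks $a$ first at every prefix. Using it as the foil marks nothing, so this version of FPD has the same worst-case exponent as vanilla OPD.

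### 4.3 Where the Exponent Comes From

**What one foil can remove.** OPD never increases $\|\theta\|^2$. A prefix with margin below $-D$ can delay it for about $e^D$ steps. Marking and repairing that prefix removes at least $D^2$ from $\|\theta\|^2$. After $k$ repairs, another such prefix requires $(k+1)D^2<R^2$. This gives the upper bound.

**Why one foil cannot remove more.** A matching instance needs $k+1$ errors of depth $D$, each using only about $D^2$ of the squared radius. Independent errors have the right cost, but a single foil would mark them all. Errors coupled through overlapping features can be hidden, but the overlap uses extra norm: the chain in Section 5.1 gives only the exponent $R/\sqrt{2k+2}$.

We instead divide the response into $k+1$ blocks with separate parameters. Each block stores a vector of length $D$ orthogonal to the feature of its *pivot* token, so the student initially matches the teacher there. As the student improves on the earlier tokens of the block, its failed rollouts visit a slowly changing set of prefixes. Their updates rotate the stored vector by a right angle while shortening it by only $O(1)$. The pivot is then badly wrong. Almost no rollout reaches the next block until this pivot is repaired, so each foil exposes at most one block.

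## 5 Examples with Short Responses

The main construction uses long responses. The following examples show that the obstruction also occurs in very small models. In both, $\epsilon=p_{\theta_0}(y^+)$.

### 5.1 One More Token Than Foils

**Proposition 5.1 (The vanilla rate persists).** *For each $k\ge0$, there are a constant $c_k>0$, a fixed teacher and fixed features, with $H=k+1$ and $k+1$ parameters, such that the following holds. For every sufficiently small $\epsilon$, there is an initial student with $p_{\theta_0}(y^+)=\epsilon$ from which every $k$-foil method, at any batch size, has*
$$T\ge \frac{c_k}{\epsilon\log(1/\epsilon)}$$
*with probability at least $0.9$.*

Each correction moves the deficit to the next token without removing it. The proof is in Appendix C.1.

### 5.2 A Fork That Slows Recovery

**Proposition 5.2 (Exponential slowdown).** *Fix $\eta\in(0,1]$ and $\lambda>0$, and use exact gradients. For every sufficiently small $\epsilon$, there is an instance with $H=2$, two parameters and $p_{\theta_0}(y^+)=\epsilon$ on which*
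$$T_{\rm OPD}=O\!\left(\frac{\log(1/\epsilon)}{\eta\,\epsilon^2}\right),\qquad T_{\rm FPD}\ge\exp\!\left(\frac1{4\sqrt\epsilon}\right),$$
*where FPD uses the initial student as its foil.*

One feature has norm $\sqrt\epsilon$, and the radius is of order $\epsilon^{-1/2}\log(1/\epsilon)$. Vanilla OPD changes the first token slowly enough for the second to adjust. FPD changes it while the second prefix is still almost unvisited, and leaves a much deeper error there. The proof is in Appendix C.2.

## 6 Ablations and Analysis

### 6.1 Refreshing the Foil Periodically

The fork loss itself needs no change if the foil is kept up to date.

**Proposition 6.1 (Periodic refresh).** *Let $\eta,\lambda>0$ satisfy $\eta(1+\lambda/4)\le1$. Run FPD, replacing the foil by the current student at steps $0,S,2S,\dots$. On every instance of radius $R$ and at any batch size,*
$$\mathbb E\,T\le\frac{64HR^2}{\eta\min\{1,\lambda\}}+R^2S^2 .$$

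The proof is in Appendix B.6.

### 6.2 Step Size and Choice of Foil Policy

Padding responses with zero-feature tokens rescales the OPD step. The main lower bound therefore also holds for step sizes up to any integer $\Lambda$, with responses $\Lambda$ times as long.

Some restriction on foils is necessary. A foil that opposes the teacher everywhere marks every prefix, and the proof of Proposition 6.1 then gives polynomial recovery. Our lower bounds concern foils formed from student checkpoints, not arbitrary external models.

### 6.3 Scope

The results assume binary tokens, linear margins and a realizable teacher. They do not cover Adam, or selection rules that use more than top-token disagreement. The constants and the length bound $R^7$ are not optimized. These are worst-case statements, and they are consistent with the empirical gains reported by Song et al.

## 7 Conclusion

For binary linear students with a realizable teacher and bounded OPD steps, $k$ checkpoint foils divide the worst-case recovery exponent by $\sqrt{k+1}$, up to logarithmic terms. The limit comes from where the fork loss is applied, so changing that loss cannot remove it. Periodic refreshes do remove it in this model. It remains open whether the exponent $R/\sqrt{k+1}$ can be forced with much shorter responses.

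## A Training Algorithm

Let $\rho=R/\sqrt{k+1}$. Call a prefix of $y^+$ *deep* if its student margin is below $-\rho$. Such a prefix can be recognized in a rollout from the teacher's top tokens and the student's scores.

**Algorithm 1.** Repeat the following round.

1. Draw a batch.
2. If it visits no deep prefix, take an OPD step with $\eta=1$.
3. Otherwise, skip this update and freeze the student as a foil. Choose one visited deep prefix $s$. *Repair* it by repeating the step $\theta\leftarrow\theta+(q_s-u_s)h_s$ until $M_\theta(s)\ge0$.

Skipped updates and repair steps all count toward $T$.

## B Analysis of Recovery with Checkpoint Foils

### B.1 Updates at a Binary Prefix

Write $x_s=\langle h_s,\theta\rangle$ for the margin error. The next lemma extends the one-prefix mean-value calculation of Song et al. to shared features.

**Lemma B.1 (Form of an update).** *For every rollout,*
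$$g(\theta,y)=-\frac1H\sum_i c_i\,x_{s_i}h_{s_i},\qquad
c_i=\begin{cases}(1-u_{s_i})(1-\sigma(\xi_i)),&y_i=a,\\ u_{s_i}\sigma(\xi_i),&y_i=b,\end{cases}$$
*where $\xi_i$ lies between $M_\theta(s_i)$ and $M^+(s_i)$. Moreover, $\mathbb E[c_i\mid s_i]=u_{s_i}(1-u_{s_i})$. A fork direction equals $-c\,x_sh_s$ for some $c\in(0,1/4]$.*

*Proof.* The score is $(1-u)h$ for token $a$ and $-uh$ for token $b$. Apply the mean value theorem to $\log\sigma(M)$ and $\log(1-\sigma(M))$, whose derivatives are $1-\sigma(M)$ and $-\sigma(M)$. This gives the formula for $c_i$. Averaging over the token gives
$$u(1-u)\left[\log\frac qu-\log\frac{1-q}{1-u}\right]h=-u(1-u)\,x\,h.$$
This identifies the mean of $c_i$ when $x\ne0$. When $x=0$, substitute $\sigma(\xi)=u$. Finally, $q-u=-\sigma'(\xi)x$ for some $\xi$. ∎

Thus OPD steps with $\eta\le1$, repair steps, and FPD steps with $\eta(1+\lambda/4)\le1$ all have the form $\theta'=(I-Q)\theta$ with $0\preceq Q\preceq I$. Since $Q^2\preceq Q$, on every sample path
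$$\|\theta\|^2-\|\theta'\|^2\ \ge\ \langle\theta,Q\theta\rangle\ \ge\ \|\theta'-\theta\|^2. \tag{1}$$

For the prefix $a^{i-1}$, abbreviate the quantities above by $u_i,q_i,x_i$. Put
$$P_i=\prod_{j<i}u_j,\qquad \gamma_i=\min\{1,\max\{0,-x_i\}\}.$$
The identity $q_i-u_i=q_i(1-u_i)(1-e^{x_i})$, together with $q_i\ge3/4$, gives
$$\tfrac38(1-u_i)\gamma_i\ \le\ (q_i-u_i)_+\ \le\ (1-u_i)\gamma_i. \tag{2}$$

**Lemma B.2 (A visited deficit).** *If $P_{j+1}<1/2$ for some $j\le H$, then $\sum_{i\le j}P_i(1-u_i)\gamma_i^2\ge1/16$.*

*Proof.* Telescoping and (2) give
$$\frac14\le\prod_{i\le j}q_i-\prod_{i\le j}u_i=\sum_{i\le j}P_i(q_i-u_i)\prod_{i<l\le j}q_l\le\sum_{i\le j}P_i(1-u_i)\gamma_i .$$
Apply Cauchy–Schwarz, using $\sum_{i\le j}P_i(1-u_i)=1-P_{j+1}\le1$. ∎

### B.2 The Upper Bound

**Proposition B.3 (Upper bound).** *Let $R\ge2$ and $0\le k\le R^2-1$. On every instance of radius $R$ and at any batch size, Algorithm 1 is a $k$-foil method and*
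$$\mathbb E\,T\le36HR^2e^{R/\sqrt{k+1}}.$$

*Proof.* By (1), $\|\theta\|^2$ never increases.

*Number of foils.* A repair moves $\theta$ only along $h_s$. It starts with $x_s<-M^+(s)-\rho$. Each step multiplies $x_s$ by a factor in $[3/4,1]$, so the repair ends with $x_s\in[-M^+(s),0]$. It therefore lowers $\|\theta\|^2$ by
$$\frac{x_{\rm start}^2-x_{\rm end}^2}{\|h_s\|^2}>\rho^2\ge1.$$
After $k$ repairs, $\|\theta\|^2\le R^2-k\rho^2=\rho^2$, and no prefix can be deep.

*Number of repair steps.* Each repair step has $u_s<1/2$ and $q_s\ge3/4$. By (1), it lowers $\|\theta\|^2$ by at least $(q_s-u_s)|x_s|\ge\frac14\log3>\frac14$. Hence repairs terminate and use at most $4R^2$ steps in total.

*Number of rounds.* Consider a round starting with $p_\theta(y^+)<1/2$. Let $a^j$ be the first deep prefix, with $j=H$ if there is none.

If $P_{j+1}\ge1/2$, then $j<H$ and a repair occurs with probability at least $1/2$. The expected decrease of $\|\theta\|^2$ is then at least $1/2$.

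Otherwise, let $Z\le1$ be the batch average of
$$\frac1H\sum_{i\le j}\mathbf 1[y\text{ visits }a^{i-1}]\,c_i\gamma_i^2 .$$
An OPD step lowers $\|\theta\|^2$ by at least $Z$, by (1). So does a repair, which lowers it by at least $1$. Since $u_i\ge e^{-\rho}/2$ for $i\le j$, Lemmas B.1 and B.2 give $\mathbb E Z\ge e^{-\rho}/(32H)$.

In both cases, the conditional expected decrease is at least $e^{-\rho}/(32H)$. The total decrease is at most $R^2$, so the expected number of these rounds is at most $32HR^2e^\rho$. Adding the repair steps proves the claim. ∎

### B.3 The Hard Instance

Let $D\ge D_0$, where $D_0$ is a sufficiently large absolute constant. Set
$$n=\lceil D^3\rceil,\quad \Gamma=\log\big(8(k+1)(n+1)\big),\quad m=\lceil D^3n\Gamma\rceil,\quad H=(k+1)(n+1)+m.$$
Let $\varphi(\nu)$ equal $\pi/2$ for $\nu\le1/8$, equal $0$ for $\nu\ge1/4$, and be linear in between. Define
$$\omega(\nu)=(\cos\varphi(\nu),\sin\varphi(\nu)),\qquad \omega^\perp(\nu)=(-\sin\varphi(\nu),\cos\varphi(\nu)).$$
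Both maps are $4\pi$-Lipschitz.

There are $k+1$ blocks. Each has its own parameters $z\in\mathbb R$ and $v=(v^{(1)},v^{(2)})\in\mathbb R^2$. A rollout starts in block 1 and behaves as follows in any block that it enters.

1. It emits $n$ **counter tokens**, each with margin $\Gamma-z$. Let $K$ be the number of $b$'s. Then $K\sim\mathrm{Bin}(n,\nu)$, where $\nu=\sigma(z-\Gamma)$.
2. If $K=0$, it emits a **pivot token** with margin $\Gamma-v^{(2)}$. If this token is $a$, the rollout *passes* the block and enters the next one, if any.
3. If $K\ge1$, it emits $m$ **steering tokens**, each with margin $2+\langle\omega^\perp(K/n),v\rangle/D$.

After steering tokens, a failed pivot, or the last block, the response is padded to length $H$. Padding tokens have feature zero and margin $\log(8H)$.

All features have norm at most one. At the teacher, where all parameters vanish, a union bound gives
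$$p^+(y^+)\ge1-(k+1)(n+1)e^{-\Gamma}-\frac m{8H}>\frac34.$$
Initialize every block at $z=\Gamma-\log3$ and $v=(D,0)$. Then $\nu=1/4$ and
$$\|\theta_0\|^2\le(k+1)(D^2+\Gamma^2). \tag{3}$$

Suppose a block has received no correction. By Lemma B.1, each step multiplies $z$ by a factor in $[0,1]$ and does not increase $\|v\|$. Hence $\nu$ is nonincreasing and $\|v\|\le D$. Counter margins are at least $\log3$, and steering margins lie in $[1,3]$. **Only the pivot of such a block can have a negative margin.**

### B.4 Rotation within One Block

A rollout is *regular* for a block if it enters the block, does not pass it, and has $|K/n-\nu|\le1/D$. It is *exceptional* for the block if it enters and is not regular.

**Lemma B.4 (An uncorrected block stays closed).** *There is an absolute constant $C_0>0$ such that the following holds, with $\delta=e^{\Gamma+C_0-D}$. Let $t_*\le1/\delta$. Suppose a block receives no correction in steps $t<t_*$, and the batch fractions $X_t$ of its exceptional rollouts satisfy $\sum_{t<t_*}X_t\le1/D$. Then a rollout of $\theta_{t_*}$ that enters the block passes it with probability at most $\delta$.*

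The lemma holds on every sample path and for all step sizes in $[0,1]$.

*Proof.* If $\nu_{t_*}>1/16$, the passing probability is at most $(15/16)^n\le\delta$. Otherwise, let $t_1\le t_*$ be the first time with $\nu_t\le1/16$. Write $\omega_t=\omega(\nu_t)$ and $\omega_t^\perp=\omega^\perp(\nu_t)$, and put
$$w_t=\frac{\eta_t m}{HD^2}\times(\text{batch fraction of regular rollouts})\le1.$$
Steps 1–3 concern updates with $t<t_1$. In these updates, regular rollouts have $K\ge n/32$, so they emit steering tokens.

*Step 1: the counter moves slowly.* We have $\Gamma/2\le\Gamma-\log15\le z_t\le\Gamma$. By Lemma B.1, each counter token equal to $b$ has $c_i\ge(3/4)^2>1/2$. Thus a regular rollout has $\sum c_i\in[n/64,n]$ over its counter tokens, and any rollout has $\sum c_i\le n$. Since $m/(2D^3)\le n\Gamma\le m/D^3$,
$$\frac{w_t}{256D}\le z_t-z_{t+1}\le\frac{w_t+X_t}{D}.$$
By time $t_1$, $z$ has fallen by at most $\log5+1<3$. Also, $\nu$ is $\frac14$-Lipschitz in $z$. Therefore
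$$\sum_{t<t_1}w_t\le768D,\qquad \|\omega_{t+1}-\omega_t\|=\|\omega^\perp_{t+1}-\omega^\perp_t\|\le\frac{\pi(w_t+X_t)}D. \tag{4}$$

*Step 2: $v$ follows $\omega$.* At steering tokens, both the student and teacher margins lie in $[1,3]$. Hence $c_i\ge\sigma(-3)^2>1/500$. By Lemma B.1,
$$v_{t+1}=v_t-\beta_t\Pi_tv_t-E_tv_t,\qquad \frac{w_t}{500}\le\beta_t\le w_t,\qquad 0\preceq E_t\preceq X_tI.$$
Here $E_t$ collects the exceptional rollouts. The matrix $\Pi_t$ is a convex combination of rank-one projections onto unit vectors within $4\pi/D$ of $\omega_t^\perp$. Each such projection is within $8\pi/D$ of $\omega_t^\perp(\omega_t^\perp)^\top$ in operator norm.

Let $\ell_t=\langle\omega_t^\perp,v_t\rangle$. Since $\|v_t\|\le D$,
$$v_{t+1}=v_t-\beta_t\ell_t\,\omega_t^\perp+\zeta_t,\qquad\|\zeta_t\|\le8\pi\beta_t+DX_t. \tag{5}$$
Combining (4) and (5) gives
$$|\ell_{t+1}|\le(1-\beta_t)|\ell_t|+\|\zeta_t\|+\pi(w_t+X_t)\le(1-\beta_t)|\ell_t|+508\pi\beta_t+2DX_t .$$
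As $\ell_0=0$, induction yields
$$|\ell_t|\le508\pi+2D\sum_{t'<t}X_{t'}\le C_1:=1600\qquad(t\le t_1).$$

*Step 3: $v$ keeps its length.* Every unit vector defining $\Pi_t$ has inner product with $v_t$ of absolute value at most $C_1+4\pi$. Hence
$$\|v_t\|^2-\|v_{t+1}\|^2\le2\langle v_t,(\beta_t\Pi_t+E_t)v_t\rangle\le2w_t(C_1+4\pi)^2+2D^2X_t.$$
Summing with (4) gives $\|v_t\|^2\ge D^2-C_2D$ for $t\le t_1$, where $C_2$ is absolute.

Let $\mu_t=\langle\omega_t,v_t\rangle$ and $C_3=C_2+1$. Taking $D_0\ge C_1^2$, we obtain
$$|\mu_t|\ge\frac{\mu_t^2}{D}=\frac{\|v_t\|^2-\ell_t^2}{D}\ge D-C_3 .$$
By (4) and (5), $|\mu_{t+1}-\mu_t|\le\|\zeta_t\|+\pi(w_t+X_t)<40$. Since $\mu_0=D$ and $D_0$ is large, $\mu_t$ cannot change sign. At time $t_1$ we have $\omega_{t_1}=(0,1)$, so
$$v^{(2)}_{t_1}\ge D-C_3.$$

*Step 4: the pivot stays wrong.* For $t\ge t_1$, a regular rollout has $K/n\le1/8$. If $K\ge1$, its steering direction is $(-1,0)$, which leaves $v^{(2)}$ unchanged. If $K=0$, it draws $b$ at the pivot. Lemma B.1 then gives $c_i\le e^{\Gamma-v^{(2)}}$, so it lowers $v^{(2)}$ by at most $(D/H)e^{\Gamma-v^{(2)}}$.

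Set $C_0=C_3+2$. While $v^{(2)}\ge D-C_0$, step $t$ lowers $v^{(2)}$ by at most $\delta+DX_t$. These amounts sum to at most $2$ before time $t_*$. By induction, $v^{(2)}_{t_*}\ge D-C_0$. The passing probability is therefore at most $\sigma(\Gamma-v^{(2)}_{t_*})\le\delta$. ∎

### B.5 The Lower Bound

**Proposition B.5 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For every $R\ge2$ and integer $k\ge0$, some instance of radius $R$, with $H\le R^7$ and at most $3(k+1)$ parameters, satisfies*
$$\Pr\!\big(T\ge cR^{-7}e^{R/\sqrt{k+1}}\big)\ge0.9$$
*for every $k$-foil method and every batch size.*

*Proof.* First take the instance of Appendix B.3. Let $J_t\le k$ be the number of foils frozen before batch $t$ is drawn. Call block $J_t+1$ the *frontier*. Let $Y_t$ be the fraction of batch $t$ that is exceptional for the frontier. Any rollout entering a later block has passed the frontier, so it is counted in $Y_t$. Define
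$$\tau=\min\Big\{t:\sum_{t'<t}Y_{t'}>1/D\Big\}.$$

*Each foil exposes at most one more block.* We claim that if the $j$th foil is frozen at a time $t<\tau$, all its forks lie in blocks $1,\dots,j$. We use induction on $j$.

At every step before $t$, at most $j-1$ foils existed. By the induction hypothesis, blocks beyond $j$ received no correction. They also lay beyond the frontier, so only rollouts counted in $Y_{t'}$ entered them. Their vectors $v$ have thus moved by at most $D\sum_{t'<t}Y_{t'}\le1$. Their pivot margins are at least $\Gamma-1>0$ at all of $\theta_0,\dots,\theta_t$, and their other margins are positive by Appendix B.3. Margins are affine in $\theta$, so they are also positive at every convex combination. This proves the claim.

*The frontier stays closed.* Let $T_0=\lfloor1/(20D\delta)\rfloor$, and suppose $t\le T_0$ and $t<\tau$. By the claim, the current frontier has never received a correction. Its exceptional fraction at each earlier step $t'$ was at most $Y_{t'}$. Lemma B.4 bounds its passing probability by $\delta$. In particular,
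$$p_{\theta_t}(y^+)\le\delta. \tag{6}$$

Hoeffding's inequality (1963) states that $\Pr(|K/n-\nu|>\alpha)\le2e^{-2n\alpha^2}$ for $K\sim\mathrm{Bin}(n,\nu)$. With $\alpha=1/D$, this is at most $2e^{-2D}\le\delta$. Hence $\mathbb E[Y_t\mid\text{past}]\le2\delta$ at these times. Markov's inequality gives
$$\Pr(\tau\le T_0)\le D\;\mathbb E\sum_{t<T_0}Y_t\mathbf 1[t<\tau]\le2D\delta T_0\le0.1 .$$

If $T_0\ge1$, then $\delta<1/2$, and (6) shows that $T>T_0$ whenever $\tau>T_0$. If $T_0=0$, the same conclusion follows from $p_{\theta_0}(y^+)\le(3/4)^n$. With probability at least $0.9$, therefore,
$$T\ge\frac{e^{D-\Gamma-C_0}}{20D}. \tag{7}$$

*Choice of $D$.* Put $\rho=R/\sqrt{k+1}$ and $D=\rho-\log(16R^3)$.

Suppose $D\ge D_0$. Then $(k+1)(n+1)\le2(k+1)\rho^3\le2R^3$, so $\Gamma\le\log(16R^3)$ and $D+\Gamma\le\rho$. By (3), the instance has radius $R$. Its length is $O(R^6\log R)$, which is at most $R^7$ because $R\ge D_0$. Substituting into (7) gives the stated bound.

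If $D<D_0$, then $R^{-7}e^\rho\le16e^{D_0}$, so for small $c$ it suffices to have $T\ge1$. The instance with $H=1$, $h=1$, $M^+=\log3$ and $\theta_0=-2$ does this. ∎

Propositions B.3 and B.5 give
$$0.9\,cR^{-7}e^{R/\sqrt{k+1}}\le T^\star\le36R^9e^{R/\sqrt{k+1}},$$
which proves Proposition 4.1.

### B.6 Periodic Refresh

*Proof of Proposition 6.1.* Call a step *stale* if the student is at distance greater than one from its foil. In a period containing a stale step, Cauchy–Schwarz shows that the squared step lengths sum to more than $1/S$. By (1), their sum over the whole run is at most $R^2$. There are therefore at most $R^2S$ such periods, and at most $R^2S^2$ stale steps.

Now take a step before recovery that is not stale. Every visited prefix contributes a nonnegative amount to $\langle\theta,Q\theta\rangle$. Consider the prefix $a^{i-1}$.

- If it is not a fork, its student margin is at least $-1$, so $u_i\ge1/4$. Its expected OPD contribution is at least $\frac{\eta}{4H}P_i(1-u_i)\gamma_i^2$.
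- If it is a fork, use the fact that each rollout has at most $H$ forks. By (2), its expected fork contribution is at least $\frac{\eta\lambda}{H}P_i|q_i-u_i||x_i|\ge\frac{3\eta\lambda}{8H}P_i(1-u_i)\gamma_i^2$.

By Lemma B.2 with $j=H$, the expected decrease of $\|\theta\|^2$ is at least $\eta\min\{1,\lambda\}/(64H)$. The expected number of such steps is thus at most $64HR^2/(\eta\min\{1,\lambda\})$. Adding the stale steps finishes the proof. ∎

## C Analysis of the Short Examples

### C.1 A Deficit That Moves along the Response

*Proof of Proposition 5.1.* Let $H=k+1$, and give the teacher margin $\Gamma=\log(4H)$ at every prefix. Then $p^+(y^+)\ge3/4$. Prefix $a^{i-1}$ has feature $(e_i-e_{i-1})/\sqrt2$, where $e_1,\dots,e_H$ is the standard basis and $e_0=0$. All other features vanish.

Write $w_i=-\theta^{(i)}/\sqrt2$ and initialize $w_1=\dots=w_H=L$. Choose $L$ so that $\sigma(\Gamma-L)\sigma(\Gamma)^k=\epsilon$, which gives $L=\log(1/\epsilon)+O_k(1)$. The first $i$ margins on $y^+$ sum to $i\Gamma-w_i$. Since $\sigma(M)\le e^M$,
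$$P_{i+1}\le e^{H\Gamma-w_i}. \tag{8}$$

Define $J_t$ as in Appendix B.5, with $J_{-1}=0$. Let $Y_t$ be the batch average of
$$\sum_{i>J_t}\mathbf 1[y\text{ visits }a^{i-1}]\,c_i|x_i|,$$
and let $\tau$ be the first $t$ with $\sum_{t'<t}Y_{t'}>1$. We prove two facts by induction on $t<\tau$:

1. At $\theta_t$, we have $|w_i-L|\le1/2$ for every $i>J_{t-1}$.
2. If the $j$th foil is frozen at time $t$, it marks only prefixes $a^{i-1}$ with $i\le j$.

By the second fact at earlier times, no correction has touched a coordinate $i>J_{t-1}$. Only the prefixes $a^{i-1}$ and $a^i$ involve this coordinate. OPD step $t'$ therefore changed $w_i$ by at most $Y_{t'}/2$, which proves the first fact.

If the $j$th foil is frozen at time $t$, then $J_{t-1}\le j-1$. For $i>j$, the first fact gives $|x_i|=|w_i-w_{i-1}|\le1<\Gamma$ at all iterates so far. These prefixes have positive margin under every convex combination, which proves the second fact.

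For $t<\tau$, Lemma B.1 gives
$$\mathbb E[Y_t\mid\text{past}]=\sum_{i>J_t}P_iu_i(1-u_i)|x_i|.$$
Let $M$ be the student margin in one summand. If $|M|\le L$, then (8) bounds the summand by $(L+\Gamma)e^{H\Gamma+1-L}$. If $|M|>L$, the summand is at most $(|M|+\Gamma)e^{-|M|}\le(L+\Gamma)e^{-L}$. The sum is thus at most
$$\delta'=H(L+\Gamma)e^{H\Gamma+1-L}=O_k\big(\epsilon\log(1/\epsilon)\big).$$
By Markov's inequality, $\tau>\lfloor1/(10\delta')\rfloor$ with probability at least $0.9$. Before $\tau$, we have $w_H\ge L-1/2$ because $H>k$. For small $\epsilon$, (8) then rules out recovery. ∎

### C.2 A Deficit That Grows under Correction

*Proof of Proposition 5.2.* Give the teacher margin $2$ everywhere, so $q=\sigma(2)$ and $q^2>3/4$. With $\beta=\sqrt\epsilon$, set
$$h_\varnothing=\beta e_1,\qquad h_a=(e_2-e_1)/\sqrt2,\qquad h_b=0,\qquad\theta_0=-(L/\beta)(1,1).$$
Choose $L=\log(1/\epsilon)+O(1)$ so that $\sigma(2-L)q=\epsilon$. The deficits $z_1=2-M_\theta(\varnothing)$ and $z_2=2-M_\theta(a)$ start at $L$ and $0$. Initially $u_1\in[\epsilon,2\epsilon]$, and the only fork is the empty prefix.

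Define
$$G_1=u_1(1-u_1)z_1+2\lambda(q-u_1),\qquad G_2=u_1u_2(1-u_2)z_2,$$
with $\lambda=0$ for vanilla OPD. An exact step adds $\frac\eta2(G_1h_\varnothing+G_2h_a)$ to $\theta$, so
$$\Delta z_1=-\frac\eta2\Big(\beta^2G_1-\frac{\beta G_2}{\sqrt2}\Big),\qquad\Delta z_2=\frac\eta2\Big(\frac{\beta G_1}{\sqrt2}-G_2\Big). \tag{9}$$
For nonnegative deficits, $0\le G_1\le(\frac14+\frac\lambda2)z_1$ and $0\le G_2\le z_2/4$. Both deficits therefore remain nonnegative when $\epsilon$ is small.

*Vanilla OPD.* Let $W=z_1+\beta z_2/\sqrt2\ge0$. By (9), $\Delta W=-\eta\epsilon G_1/4$. Hence $z_1\le W\le L$ and $u_1\ge\epsilon$ throughout.

If $z_2\le1/10$, then $u_2(1-u_2)\ge1/10$. The next value of $z_2$ is then at most
$$\Big(1-\frac{\eta u_1}{20}\Big)z_2+\frac{\eta u_1\beta L}{2}.$$
For $\epsilon$ small enough that $\beta L\le1/100$, this is again at most $1/10$. So $u_2\ge\sigma(1.9)>5/6$ at all times.

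Before recovery we must then have $u_1<3/5$, which gives $z_1>3/2$ and $G_1\ge\epsilon/2$. Each such step lowers $W$ by at least $\eta\epsilon^2/8$. Thus $T_{\rm OPD}\le8L/(\eta\epsilon^2)$.

*FPD.* For all $z_2\ge0$, we have $u_2(1-u_2)z_2\le\min\{z_2/4,\,z_2e^{2-z_2}\}\le1$. Hence $G_2\le u_1$.

While $z_1\ge L-1$, we have $u_1\le6\epsilon$ and $G_1\ge\lambda$. For small $\epsilon$, (9) gives $\Delta z_1\le-\eta\lambda\epsilon/4$. The first time $t_1$ with $z_1<L-1$ therefore satisfies $t_1\le4/(\eta\lambda\epsilon)+1$, and recovery does not occur before it.

Equation (9) also gives $\Delta\big(z_2+z_1/(\sqrt2\beta)\big)=-\eta G_2/4$. Summing up to $t_1$, we obtain for small $\epsilon$
$$z_2(t_1)\ge\frac1{\sqrt2\beta}-\frac{6\eta\epsilon t_1}{4}\ge\frac1{\sqrt2\beta}-\frac6\lambda-2\ge\frac1{2\beta}+1.$$
While $z_2\ge1/(2\beta)$, a step lowers it by at most $G_2\le z_2e^{2-z_2}\le e^{-1/(4\beta)}$. It therefore remains at least $1/(2\beta)$ for $\lfloor e^{1/(4\beta)}\rfloor$ further steps, during which $u_2<1/2$. Hence $T_{\rm FPD}\ge e^{1/(4\sqrt\epsilon)}$. ∎
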